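# Sharp Limits of Universality for ℓ₁ Minimization and Approximate Message Passing with Symmetric i.i.d. Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho, Maleki and Montanari found that approximate message passing (AMP) and ℓ₁ minimization have the same sparsity-undersampling tradeoff for Gaussian matrices, and reported that the agreement survives a change of ensemble. We determine how far it survives for noiseless measurements of signed sparse vectors, when the matrix entries are i.i.d. with a fixed symmetric law.

For ℓ₁ minimization, the Donoho–Tanner transition holds at every undersampling ratio δ if and only if the law is in the domain of attraction of the normal distribution. Finite variance is sufficient but not necessary. For every other law, recovery fails along a subsequence of dimensions once the sparsity ratio exceeds a constant times δ log(2/δ).

AMP needs more. For unit-variance laws and bounded signals, T iterations follow state evolution if the tail index exceeds 8T/(2T+1). If the index is smaller, the mean squared error grows as an explicit power of the dimension along a subsequence. Thus state evolution is correct at every fixed iteration exactly when all moments of order below four are finite. A linear preprocessing of the measurements restores it on the whole domain of attraction.

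## I. Introduction and overview

Donoho, Maleki and Montanari [1] compared two ways to recover a sparse $x_0\in\mathbb R^N$ from $n<N$ measurements $y=Ax_0$. The first is the linear program
$$\text{minimize }\|x\|_1\quad\text{subject to }Ax=y.\tag{1}$$
The second is AMP, which starts from $x^0=0$, $z^{-1}=0$ and iterates
$$z^t=y-Ax^t+\frac{\|x^t\|_0}{n}z^{t-1},\qquad x^{t+1}=\eta(x^t+A^*z^t;\lambda\hat\sigma_t).\tag{2}$$
Here $\eta(r;\theta)=\operatorname{sign}(r)(|r|-\theta)_+$, the parameter $\lambda>0$ is fixed, and $\hat\sigma_t$ measures the current error.

For Gaussian $A$ the two methods have the same phase transition. Experiments in [1], [2] indicated that Gaussianity is inessential, and later work proved this under tail conditions. The weakest moment assumptions we know of for independent entries are more than four moments for (1), due to Oymak and Tropp [3], and four moments for AMP [4].

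This paper finds the exact conditions for both methods among symmetric i.i.d. ensembles. The two conditions differ.

### A. Ensembles

Fix a symmetric random variable $\xi$, not almost surely zero, whose law does not depend on $N$. Let $A_{ai}=\xi_{ai}/\sqrt n$, where the $\xi_{ai}$ are independent copies of $\xi$. The signal $x_0$ is deterministic with $k$ nonzero entries. We let $N\to\infty$ with
$$n=\lceil\delta N\rceil,\qquad k/n\to\rho,\qquad \delta,\rho\in(0,1).$$

Put $U(u)=\mathbb E\min(\xi^2,u^2)$. By Lévy's classical criterion, $\xi$ is in the domain of attraction of the normal law exactly when
$$\lim_{u\to\infty}\frac{u^2\,\mathbb P(|\xi|>u)}{U(u)}=0.\tag{3}$$
This holds whenever the variance is finite, and for some laws of infinite variance. The *tail index* of $\xi$ is
$$\alpha=\sup\{p:\mathbb E|\xi|^p<\infty\}.$$

### B. The phase transition of linear programming

Let $Z\sim\mathsf N(0,1)$ and $\epsilon=\rho\delta$, and define
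$$R(\kappa)=\epsilon(1+\kappa^2)+(1-\epsilon)\,\mathbb E(|Z|-\kappa)_+^2.$$
The Donoho–Tanner curve, written $\rho_{\rm SE}(\delta)$ in [1], is the value of $\rho$ at which $\min_{\kappa\ge0}R(\kappa)=\delta$. The minimum is smaller than $\delta$ below the curve and larger above it. As $\delta\to0$, we have $\rho_{\rm SE}(\delta)\sim1/(2\log(1/\delta))$.

**Theorem 1.** *Let $\xi$ be as in Section I-A.*

*(a) Suppose (3) holds. If $\rho<\rho_{\rm SE}(\delta)$, then $x_0$ is the unique solution of (1) with probability tending to one. If $\rho>\rho_{\rm SE}(\delta)$, the probability that $x_0$ is a solution tends to zero.*

*(b) Suppose (3) fails. There is a constant $K$, depending only on the law of $\xi$, such that whenever $\rho>K\delta\log(2/\delta)$,*
$$\liminf_{N\to\infty}\mathbb P\{x_0\text{ solves (1)}\}=0.$$

For small $\delta$, the region in (b) contains most of the Gaussian success interval. So a symmetric law has the Gaussian phase diagram if and only if it obeys the central limit theorem.

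### C. The lifetime of state evolution

In statements about AMP, we assume that the entries of $x_0$ are bounded uniformly in $N$. We also assume that their empirical distribution converges to the law of a variable $X$ with $\mathbb P(X\ne0)=\epsilon$. State evolution [1] predicts the mean squared error by
$$\sigma_0^2=\mathbb EX^2,\qquad \sigma_{t+1}^2=\mathbb E\big[\eta(X+\sigma_tZ/\sqrt\delta;\lambda\sigma_t)-X\big]^2.$$
In (2), $\hat\sigma_t$ may be any of the three usual choices: $\sigma_t$, $\|x^t-x_0\|_2/\sqrt N$, or $\|z^t\|_2/\sqrt N$.

**Theorem 2.** *Suppose in addition that $\mathbb E\xi^2=1$. Fix $\delta,\rho,\lambda$ and an integer $T\ge1$.*

*(a) If $\alpha>8T/(2T+1)$, then $N^{-1}\|x^t-x_0\|_2^2\to\sigma_t^2$ in probability for all $t\le T$.*

*(b) If $\alpha<8T/(2T+1)$, then along a subsequence of $N$,*
$$N^{-1}\|x^T-x_0\|_2^2=N^{\,8T/\alpha-2T-1+o_P(1)},$$
*and the exponent $8T/\alpha-2T-1$ is positive. No subsequence is needed if $\mathbb P(|\xi|>u)=u^{-\alpha+o(1)}$.*

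*Consequently, state evolution is correct at every fixed iteration if and only if $\mathbb E|\xi|^p<\infty$ for all $p<4$.*

Each further iteration thus needs more moments. The critical indices are $8/3,\ 16/5,\ 24/7,\dots$, increasing to 4.

For example, take standardized Student entries with three degrees of freedom. Linear programming succeeds up to the full Donoho–Tanner curve. State evolution describes the first AMP iterate correctly. The second iterate has mean squared error $N^{1/3+o_P(1)}$, at every point of the phase diagram.

### D. Heuristics

For a power tail with $\alpha<4$, the largest entry $A_{ai}$ has size about $M=N^{2/\alpha-1/2}$. AMP passes the error in coordinate $i$ to measurement $a$ and back, multiplying it by about $M^2$. The memory term in (2) cancels only the average echo, so it misses this one. After $T$ iterations, one coordinate contributes $M^{4T}/N$ to the mean squared error. This is the exponent in Theorem 2.

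Linear programming is protected by monotonicity: an extra measurement never hurts. Under (3), only $o(N)$ rows contain a large entry, and we can afford to ignore them. When (3) fails and $\delta$ is small, most rows have a column that is nearly a large multiple of the corresponding coordinate vector. These columns explain $y$ at a lower ℓ₁ cost than the true support does.

### E. Restoring the agreement

Suppose (3) holds. Delete the rows containing an entry with $|\xi_{ai}|>u_N$, for the cutoff of Lemma 4 below, and rescale as in that lemma. Then project away the left singular vectors whose singular values exceed $2+\delta^{-1/2}$. Apply the same linear operations to $y$.

**Theorem 3.** *Under (3) and the signal assumptions of Section I-C, AMP on the preprocessed data satisfies $N^{-1}\|x^t-x_0\|_2^2\to\sigma_t^2$ in probability for every fixed $t$. If $\mathbb E\xi^2=1$ and $\alpha>2$, it is enough to delete the rows of $A$ containing an entry of modulus above $1/\log N$.*

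With optimal tuning, $\sigma_t\to0$ exponentially below $\rho_{\rm SE}$ [1]. So the repaired algorithm attains the Gaussian tradeoff on the entire universality class of linear programming.

## II. Details about the truncated matrix

This section states the four tools behind Theorem 1(a) and deduces that theorem. The remaining proofs are in the Appendix.

We write $|v|_q=(N^{-1}\sum_i|v_i|^q)^{1/q}$ for vectors of either length $n$ or length $N$. The $m$-th largest modulus in $v$ is $v_{(m)}$, taken to be zero if $m$ exceeds the length. Constants $c,C>0$ do not depend on $N$, and "w.h.p." means with probability tending to one.

### A. Light and regular matrices

Let $B$ be an $n\times N$ matrix, with $n/N\to\delta$, whose entries are i.i.d. copies of a symmetric variable $\beta=\beta_N$. Call $B$ *light* if
$$n\,\mathbb E\beta^2\to1,\qquad \operatorname{ess\,sup}|\beta|\to0.$$
Call it *regular* if, in addition,
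$$m\,\mathbb E\min\{1,(N/m)^{4/3}\beta^2\}\ge c\qquad(1\le m\le N).\tag{4}$$

**Lemma 4.** *Under (3), there are sequences $u_N,d_N$ such that $N\,\mathbb P(|\xi|>u_N)\to0$ and the law of $\xi/(\sqrt\delta\,d_N)$, conditioned on $|\xi|\le u_N$, defines a regular matrix.*

Deleting the rows with an entry above the cutoff therefore removes $o_P(N)$ rows. Given the deleted set, what remains is a multiple of a regular matrix. The same holds for columns. We keep writing $n,N$ for the reduced dimensions.

### B. State evolution for light matrices

Let $x_0$ be bounded with limiting empirical law $X$. Let $w^0$ be a fixed polynomial applied entrywise to $x_0$, and let $W_0$ be the same polynomial of $X$. With $z^{-1}=0$, consider
$$z^t=-Bw^t+b_{t-1}z^{t-1},\qquad g^t=w^t+B^*z^t,\qquad w^{t+1}=f_t(x_0,g^t).\tag{5}$$
Its state evolution is the centered Gaussian sequence $(G_t)$, independent of $X$, defined by
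$$\mathbb EG_sG_t=\delta^{-1}\mathbb EW_sW_t,\qquad W_{t+1}=f_t(X,G_t).$$
We assume $\mathbb EG_t^2>0$ and take
$$b_t=\delta^{-1}\mathbb E\,\partial_2f_t(X,G_t)=\frac{\mathbb EG_tW_{t+1}}{\delta\,\mathbb EG_t^2}.$$

We say that (5) *follows state evolution* if, in probability, the empirical laws of $(x_0,g^0,\dots,g^t)$ and $(z^0,\dots,z^t)$ converge to the laws of $(X,G_0,\dots,G_t)$ and $(G_0,\dots,G_t)$, together with their second moments. Iteration (2) has the form (5) with $w^t=x^t-x_0$, except that its coefficients are empirical.

**Proposition 5.** *Let $B$ be light.*

*(i) If the $f_t$ are polynomials, then (5) follows state evolution, with convergence of all moments.*

*(ii) If the $f_t$ are Lipschitz, then (5) follows state evolution after the singular values of $B$ above $2+\delta^{-1/2}$ are set to zero. If $\|B\|=O_P(1)$, it also does so for $B$ itself.*

The polynomial iterations produce approximate certificates of success and of failure.

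**Proposition 6.** *Let $B$ be light, and let $S\subset[N]$ be deterministic with $|S|/n\to\rho$.*

*(i) If $\rho<\rho_{\rm SE}(\delta)$, there are $0<\kappa'<\kappa$ such that, for every $\omega>0$, w.h.p. some $z$ satisfies*
$$B^*z=u+e,\qquad u_i=\kappa\ (i\in S),\qquad |u_i|\le\kappa'\ (i\notin S),\qquad |e|_4\le\omega.$$

*(ii) If $\rho>\rho_{\rm SE}(\delta)$, there is $c>0$ such that, for every $\omega>0$, w.h.p. some $w$ satisfies*
$$\sum_{i\in S}w_i+\sum_{i\notin S}|w_i|\le-cN,\qquad |Bw|_4\le\omega.$$

### C. From approximate certificates to exact recovery

Approximate certificates are usually corrected using bounds on extreme singular values. We have no such bounds under (3) alone. We use instead an inequality in the norm dual to $|\cdot|_4$.

**Proposition 7.** *Let $B$ be regular, let $\Gamma$ be $B$ or $B^*$, and let $r$ be the number of rows of $\Gamma$. Fix $\gamma\in(0,1)$ and put $\ell=\lceil(1-\gamma)r\rceil$. There is $K_N=O_P(1)$ such that, for all $x$,*
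$$|x|_{4/3}\le K_N\big(x_{(\ell)}+|\Gamma x|_2\big).$$

*Proof of Theorem 1(a).* Let $S$ be the support of $x_0$. By symmetry we may assume $x_0\ge0$.

Suppose $\rho<\rho_{\rm SE}$. Delete rows to obtain a regular $B$, so that $\ker A\subset\ker B$. Take $\gamma=(1-\rho)/2$ and any nonzero $h\in\ker B$. Since $h_{(\ell)}\le\|h_{S^c}\|_1/(\ell-k)$, Proposition 7 gives
$$N|h|_{4/3}\le CK_N\|h_{S^c}\|_1.$$
In particular $h_{S^c}\ne0$. For the certificate of Proposition 6(i) we have $\langle u+e,h\rangle=0$. Hölder's inequality then gives
$$\kappa\Big(\sum_{i\in S}h_i+\|h_{S^c}\|_1\Big)\ge(\kappa-\kappa'-CK_N\omega)\|h_{S^c}\|_1.$$
By taking $\omega$ small, the coefficient on the right is positive with probability as close to one as we wish. On that event, $\|x_0+h\|_1>\|x_0\|_1$ for all such $h$.

Suppose $\rho>\rho_{\rm SE}$. Now delete columns to obtain a regular $B$. If $x_0$ solves (1), duality gives a vector $z$ such that $u=B^*z$ equals 1 on the remaining support and $\|u\|_\infty\le1$. Apply Proposition 7 to $B^*$ with $\gamma=(1-\delta)/2$. Then $z_{(\ell)}=0$, so $|z|_{4/3}\le K_N$. For the vector $w$ of Proposition 6(ii),
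$$-cN\ge\langle u,w\rangle=\langle z,Bw\rangle\ge-NK_N\omega.$$
This forces $K_N\ge c/\omega$, an event whose limiting probability tends to zero with $\omega$. ∎

## III. Discussion

### A. Earlier universality results

Donoho and Tanner [2] raised the question of which ensembles share the Gaussian transition. Bayati, Lelarge and Montanari [5] treated a class of sub-Gaussian ensembles and introduced AMP as a source of certificates for this question. Oymak and Tropp [3] allow symmetric entries with more than four moments. Their theory also covers general convex sets and non-identical distributions, which ours does not. A recent preprint [6] gives a criterion for the Gaussian transition in terms of projections. We do not use it, and we have not determined whether it applies under (3).

State evolution was proved for Gaussian matrices in [7], [8] and extended to other ensembles in [4], [5], [9], [10]. The divergence of AMP for matrices with nonzero mean was studied in [11]. It is also known that for regularly varying tails of index below four, the largest entries govern the top singular values [12]. Theorem 2 identifies the iteration at which these entries become visible.

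### B. Origins of the methods

The moment comparison and polynomial approximation in Proposition 5 follow [5] and [10]. The first step of Proposition 7 adapts the small-ball argument of Lecué and Mendelson [13], who studied uniform recovery up to constant factors. The sup-norm bound in Appendix G uses recursive leave-out arguments of the kind developed by Han [14].

### C. What remains open

We do not treat asymmetric laws, the nonnegative and box problems of [1], or the borderline $\alpha=8T/(2T+1)$ at iteration $T$. We also leave open the tail condition for the edge-based message passing algorithm of [1], which excludes the immediate echo described in Section I-D.

## Appendix

### A. Results used

**(Q1)** [8, Theorem 1 and Corollary 2]. If $B$ has i.i.d. $\mathsf N(0,1/n)$ entries and the $f_t$ are Lipschitz, then (5) follows state evolution.

**(Q2)** [15, Corollary 1.4]. Suppose $Y$ has independent coordinates and $\sup_a\mathbb P(|Y_i-a|\le t)\le p$ for each $i$. For an orthogonal projection $P$ of rank $d$, we have $\mathbb P(\|PY\|_2\le t\sqrt d)\le(Cp)^d$, with $C$ absolute.

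**(Q3)** [16]. For a matrix with i.i.d. centered entries, $\mathbb E\|B\|$ is at most an absolute constant times the expected largest Euclidean norm of a row or column.

**(Q4)** [17]. Suppose an $n\times N$ matrix has deterministic moduli, independent uniform signs, and rows and columns of norm at most $\Lambda$. Then its norm exceeds $t$ with probability at most $(n+N)e^{-t^2/(2\Lambda^2)}$.

We also use the following consequence of Bernstein's inequality. If the entries are independent, bounded by $m$, and have second moments at most $C/n$, then with probability $1-O(N^{-2})$,
$$\text{every row and column has squared norm at most }C(1+m^2\log N).\tag{6}$$
By (6) and (Q3), a light matrix with entries bounded by $1/\log N$ has norm $O_P(1)$.

### B. Proof of Lemma 4

We have $U'(u)=2u\,\mathbb P(|\xi|>u)$ almost everywhere, so (3) says that $d\log U/d\log u\to0$. Hence $U$ is slowly varying, and
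$$U(u)\ge c\,U(d)(u/d)^{1/2}\qquad(1\le u\le d).\tag{7}$$

For large $N$, define $d_N\to\infty$ by $NU(d_N)=d_N^2$. For each fixed $\omega\in(0,1)$, condition (3) gives $N\mathbb P(|\xi|>\omega d_N)\to0$ and $U(\omega d_N)/U(d_N)\to1$. Choose $\omega_N\to0$ slowly enough that both limits persist, and put $u_N=\omega_Nd_N$. Then
$$\mathbb E[\xi^2;|\xi|\le u_N]=U(u_N)-u_N^2\,\mathbb P(|\xi|>u_N)\sim d_N^2/N.$$
So the matrix is light.

For (4), put $u=d_N(m/N)^{2/3}$. The left side of (4) is at least $mU(u)/u^2-N\mathbb P(|\xi|>u_N)$. If $u\le1$, then $U(u)/u^2\ge U(1)>0$. If $u\ge1$, then (7) gives
$$mU(u)\ge c\,m\,\frac{d_N^2}{N}\Big(\frac mN\Big)^{1/3}=cu^2.\qquad∎$$

### C. Proofs of Proposition 5 and Theorem 3

*Moment comparison.* A *polynomial vector* is one built from $x_0$ and the all-ones vectors by a fixed finite sequence of linear combinations, entrywise products, and multiplications by $B$ or $B^*$. Let $B^{\rm G}$ have i.i.d. $\mathsf N(0,1/n)$ entries. We claim that for any polynomial vector $v$, the average $N^{-1}\sum_iv_i$ has bounded mean and variance $O(1/N)$, and that its means under $B$ and $B^{\rm G}$ differ by $o(1)$.

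The average is a linear combination of terms indexed by bipartite trees. Each term is $N^{-1}$ times a sum over labelings of the vertices. The summand is a product of matrix entries along the edges and bounded weights at the vertices.

Group the labelings by which labels coincide. Each group gives a connected quotient graph with $E$ distinct edges and at most $E+1$ vertices, so it contains $O(N^{E+1})$ labelings. For both matrices, an edge contributes to the expectation as follows:

- zero, if its multiplicity is odd;
- $(1+o(1))/n$, if its multiplicity is two;
- $o(1/N)$, if its multiplicity is even and at least four.

This proves the assertions about the mean. Only pairs of labelings sharing an edge contribute to the variance. Their union is connected and the prefactor is now $N^{-2}$, so the same count gives $O(1/N)$.

*Part (i).* For $B^{\rm G}$, this is a case of the polynomial state evolution of [5]. It also follows from (Q1), as we now check.

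Clip the second argument of each $f_t$ to $[-L,L]$. The resulting Lipschitz constants are polynomial in $L$. All empirical moments of the unclipped iterates are bounded by the claim above, and so are the corresponding Gaussian moments. Clipping therefore introduces a mean square error $O(L^{-m})$ for every $m$. Since $\|B^{\rm G}\|$ is bounded w.h.p., induction on $t$ shows that the two iterations, their covariances and their coefficients differ by $O(L^{-m})$ for every $m$. Let $L\to\infty$. The moment bounds upgrade the convergence to all moments.

The comparison transfers these moments to $B$. The limit laws are determined by their moments, because $X$ is bounded and the $G_t$ are Gaussian.

*Part (ii).* Let $\check B$ be the modified matrix and put $K=2+\delta^{-1/2}$. For a polynomial vector $v$ and any $m$,
$$|(B-\check B)v|_2\le K^{-2m}\,|(BB^*)^mBv|_2.$$
The square of the last norm is an average of a polynomial vector. Since $\|B^{\rm G}\|\to K-1$, the comparison bounds that norm by $C_v(K-1)^{2m+1}+o_P(1)$. Letting $m\to\infty$ gives $|(B-\check B)v|_2\to0$ in probability. The same argument applies to the transpose. If $\|B\|=O_P(1)$, we may take $\check B=B$ instead.

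Now choose polynomials $\tilde f_t$ successively, so that
$$\mathbb E\big[\tilde f_t(X,\tilde G_t)-f_t(X,\tilde G_t)\big]^2\le\omega^2,$$
where $\tilde G_t$ is their own state evolution. This is possible because polynomials are dense in $L^2$ of a compactly supported law times a Gaussian. As $\omega\to0$, the covariances and coefficients $\tilde b_t$ converge to those of $(f_t)$.

Compare the polynomial iteration on $B$ with the Lipschitz iteration on $\check B$. By part (i),
$$|w^{t+1}-\tilde w^{t+1}|_2\le C|g^t-\tilde g^t|_2+\omega+o_P(1).$$
Each matrix multiplication increases the discrepancy by a factor at most $\|\check B\|=O_P(1)$, plus $o_P(1)$. By induction on $t$, all discrepancies vanish as $N\to\infty$ and then $\omega\to0$. ∎

*Empirical coefficients and Theorem 3.* Consider (2) on a matrix of norm $O_P(1)$ to which Proposition 5(ii) applies. Suppose the thresholds and memory coefficients used so far converge to their state evolution values. Then the iterates differ from those of (5) by $o_P(1)$ in $|\cdot|_2$.

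The next threshold converges, because $|w^t|_2$ and $|z^t|_2$ tend to $\sigma_t>0$. The next memory coefficient converges, because $X+G_t$ has no atoms. By induction, (2) follows state evolution.

With Lemma 4, this proves the first assertion of Theorem 3. For the second, $\alpha>2$ implies $N\mathbb P(|\xi|>\sqrt n/\log N)\to0$. The retained matrix is then light and has norm $O_P(1)$, by Appendix A. ∎

### D. Proof of Proposition 6

Run (5) with $x_0=\mathbf 1_S$, so that $X$ is Bernoulli$(\epsilon)$. Suppose that a Lipschitz function $f$ and a number $\tau>0$ satisfy
$$\mathbb Ef(X,\tau Z)^2=\delta\tau^2,\qquad q:=\delta^{-1}\mathbb E[\partial_2f(X,\tau Z)]^2<1.\tag{8}$$
Take $f_t=f$ and $w^0=\sqrt\delta\,\tau\mathbf 1$. Every $G_t$ then has variance $\tau^2$. Expand $f$ in Hermite polynomials and use $1-r^j\le j(1-r)$ for $r\in[-1,1]$. This gives
$$\mathbb E(G_{t+1}-G_t)^2\le q\,\mathbb E(G_t-G_{t-1})^2.$$

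Fix a large $t$. Then replace $f$ by a polynomial $\tilde f$ that is close to it in $L^4(X,\tau Z)$ and scaled to have the same second moment. For fixed $t$, the covariances depend continuously on this approximation. Thus
$$\|\tilde G_t-\tilde G_{t-1}\|_{L^4},\qquad \|\tilde f-f\|_{L^4},\qquad |\tilde b-b|\tag{9}$$
can all be made arbitrarily small. Proposition 5(i) applies to the iteration with $\tilde f$.

It remains to choose $f$. Define $\Pi(1,g)=\kappa$, and let $\Pi(0,g)$ be $g$ clipped to $[-\kappa',\kappa']$.

*(i)* Choose $\kappa>0$ with $R(\kappa)<\delta$. Set $f(x,g)=g-\Pi(x,g)$ and
$$\Psi(v)=\delta^{-1}\mathbb Ef(X,\sqrt vZ)^2.$$
If $\kappa'<\kappa$ is close enough to $\kappa$, then $\Psi(1)<1$. Also $\Psi(0)>0$, and
$$\Psi'(v)=\delta^{-1}\big[\epsilon+(1-\epsilon)\mathbb P(\sqrt v|Z|>\kappa')\big]$$
is nondecreasing. So $\Psi$ has a fixed point $\tau^2\in(0,1)$, and convexity gives $q=\Psi'(\tau^2)<1$. This verifies (8).

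For the polynomial iteration,
$$B^*z^t=\Pi(x_0,g^t)+\big[f(x_0,g^t)-\tilde f(x_0,g^{t-1})\big].$$
Take the first term as $u$ and the second as $e$. By (9), $|e|_4\le\omega$ w.h.p.

*(ii)* Take $\kappa'=\kappa$ and $\tau=1$. Define
$$\pi(\kappa)=\epsilon+(1-\epsilon)\mathbb P(|Z|>\kappa),\qquad D(\kappa)=-\epsilon\kappa+(1-\epsilon)\mathbb E(|Z|-\kappa)_+.$$
Then $R'=-2D$, and Gaussian integration by parts gives $\pi=R+\kappa D$.

The function $R$ is strictly convex with an interior minimizer $\kappa_*$. There $D=0$, so $\pi^2/R=R>\delta$. As $\kappa\to\infty$, the ratio $\pi^2/R$ tends to zero. Hence $\pi^2/R=\delta$ at some $\kappa>\kappa_*$. At this point $D<0$, and $\chi:=\pi/R<1$.

Set $f(x,g)=\chi\,(g-\Pi(x,g))$. Then
$$\mathbb Ef^2=\chi^2R=\delta,\qquad b=\chi\pi/\delta=1,\qquad q=\chi^2\pi/\delta=\chi<1.$$
For the polynomial iteration, $Bw^t=\tilde b\,z^{t-1}-z^t$, which is small in $|\cdot|_4$ by (9). Finally,
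$$N^{-1}\Big(\sum_{S}w^t_i+\sum_{S^c}|w^t_i|\Big)$$
converges to a number as close as we wish to $\chi D<0$. ∎

### E. Proof of Proposition 7

Let $\Gamma_j$ be the columns of $\Gamma$. By symmetrization and contraction,
$$\mathbb E\sup_{\|x\|_\infty\le1}\|\Gamma x\|_2=\mathbb E\sup_{\|z\|_2\le1}\sum_j|\langle\Gamma_j,z\rangle|\le3N\sqrt{\mathbb E\beta^2}=O(\sqrt N).$$
It therefore suffices to fix $K$ and work on the event
$$|\Gamma x|_2\le K\|x\|_\infty\quad\text{for all }x.\tag{10}$$
Constants below may depend on $K$.

*Step 1: the largest coordinates.* Fix $x$ and $m$, and let $(\beta_i)$ be one row of $\Gamma$. Sum the variables $\min\{1,(N/m)^{4/3}\beta_i^2\}$ over the $m$ largest coordinates of $x$. By (4), this sum has mean at least $c$, and its variance is at most its mean. By the Paley–Zygmund inequality, with probability bounded below,
$$\sum_i\beta_i^2x_i^2\ge c\,(m/N)^{4/3}x_{(m)}^2.$$
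Given the moduli, the sum $\sum_i\beta_ix_i$ exceeds half its standard deviation in modulus with probability at least $3/16$. Hence
$$\mathbb P\Big\{\Big|\sum_i\beta_ix_i\Big|\ge c\,(m/N)^{2/3}x_{(m)}\Big\}\ge c_0.\tag{11}$$

Let $m_0=\lfloor\gamma_0N\rfloor$. Consider the sets $\{v:|\langle v,x\rangle|\ge t\}$ with $x$ being $m_0$-sparse. For each support, these are unions of two half-spaces in dimension $m_0$. By Sauer's lemma, the whole family cuts out at most $\exp(C\gamma_0\log(1/\gamma_0)N)$ subsets of $r$ points.

For small $\gamma_0$, the Vapnik–Chervonenkis inequality shows that w.h.p. the frequency of every such set among the rows is within $c_0/2$ of its probability. We also take $\gamma_0$ small enough that $m_0\le\min(\gamma r/2,\ell)$. By (11),
$$|\Gamma x|_2\ge c\,(m/N)^{2/3}x_{(m)}$$
for all $m$ and all $m_0$-sparse $x$.

For a general $x$, apply this to its $m_0$ largest coordinates and bound the rest by (10). We obtain, for every $m$,
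$$x_{(m)}\le C(N/m)^{2/3}\big(x_{(m_0)}+|\Gamma x|_2\big).\tag{12}$$
Since $\frac23\cdot\frac43<1$, summing over $m$ gives $|x|_{4/3}\le C(x_{(m_0)}+|\Gamma x|_2)$.

*Step 2: from rank $m_0$ to rank $\ell$.* It remains to show that, for a small constant $\omega$, w.h.p. no $x$ satisfies
$$x_{(m_0)}=1,\qquad x_{(\ell)}+|\Gamma x|_2<\omega.$$

Given such an $x$, let $I$ be the set of coordinates with rank in $(m_0/2,m_0]$. Let $J$ be the other coordinates of rank at most $\ell$. By (12), $1\le|x_i|\le C_1$ on $I$. Round $x_I$ to a point $x'$ of the grid $\omega\mathbb Z^I$, so that $\frac12\le|x'_i|\le2C_1$. By (10),
$$\operatorname{dist}(\Gamma_Ix',\operatorname{span}\Gamma_J)\le(1+K)\,\omega\sqrt N.\tag{13}$$

Now fix $I,J,x'$. The entries of $\Gamma_Ix'$ are i.i.d. and independent of $\Gamma_J$. Their variance is bounded below, and each is a sum of independent terms of size $o(1)$. By the Berry–Esseen theorem, each entry falls in any interval of length $t$ with probability at most $Ct+o(1)$.

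The orthogonal complement of $\operatorname{span}\Gamma_J$ contains a subspace of dimension $d=r-\ell$. By (Q2), the probability of (13) is at most $(C\omega)^d$ for large $N$. There are at most $4^N(5C_1/\omega)^{m_0}$ triples $(I,J,x')$. Since $d-m_0\ge\gamma r/2-1$, the union bound tends to zero when $\omega$ is small. ∎

### F. Proof of Theorem 1(b)

Since (3) fails, there are $c_1\in(0,1]$ and a sequence $u\to\infty$ along which
$$p:=\mathbb P(|\xi|>u)\ge c_1U(u)/u^2.$$
Put
$$L=2\log(100/\rho),\qquad N=\lceil L/p\rceil,\qquad \nu=2\delta L.$$
Then $np\le\nu$ eventually. If $K$ is large, the hypothesis on $\rho$ implies $\nu\le10^{-4}c_1\rho$.

Rescale the matrix so that its entries are $\xi_{ai}/u$. Call an entry *large* if its modulus exceeds 1. Given the positions of the large entries, the others are independent, bounded by 1, and have second moment at most $2p/c_1$. By symmetry, we may take the signs $s$ of $x_0$ on $S$ to be uniformly random and independent of $A$.

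A column is a *spike at row $a$* if its only large entry is in row $a$. A given column has this property with probability at least $p/2$. The expected number of rows without a spike is therefore at most $ne^{-L/2}=\rho n/100$. Changing one column changes this number by at most one. So w.h.p. at most $k/50$ rows have no spike.

Choose the first spike for each of the other rows. Collect these columns into a matrix $F=F_1+F_2$, where $F_1$ holds the large entries. Let $S'\subset S$ index the columns with no large entry, and put $Q=A_{S'}$. Chernoff bounds give, w.h.p.,
$$|S'|\ge\frac k2,\qquad \|F_2\|_{\rm F}^2\le\frac{4n\nu}{c_1}\le\frac{k}{2000},\qquad \|Q\|_{\rm F}^2\le\frac{4k\nu}{c_1}\le\frac{k\rho}{2500}.$$

At most $k/500$ singular values of $F_2$ exceed $1/2$. Suppose a vector $z$ is orthogonal to their left singular vectors and vanishes on the rows without a spike. Then $\|F^*z\|_2\ge\|z\|_2/2$. Consequently, the span $V$ of the eigenvectors of $FF^*$ with eigenvalue below $1/4$ has dimension at most $k/50+k/500$.

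The bound on $\|Q\|_{\rm F}$ lets us write $Q=Q_1+Q_2$ with $\operatorname{rank}Q_1\le k/50$ and $\|Q_2\|^2\le\rho/50$. The subspace
$$W=\operatorname{range}(Q_1^*)+Q_2^*V$$
has dimension at most $k/20$ and does not depend on $s$.

If $x_0$ solves (1), there is $z$ with $\|A^*z\|_\infty\le1$ and $Q^*z=s_{S'}$. The first condition gives $\|F^*z\|_2^2\le n$, and hence $\operatorname{dist}(z,V)^2\le4n$. The second then gives
$$\operatorname{dist}(s_{S'},W)^2\le4n\rho/50\le k/10.$$
So $\|P_Ws_{S'}\|_2^2\ge2k/5$. Given $A$, this quantity has mean at most $k/20$ and variance at most $k/10$. By Chebyshev's inequality, the probability tends to zero along our sequence of $N$. ∎

### G. A bound on individual coordinates

Fix $T$, and treat the thresholds $\theta_t\in[0,\infty)$ and memory coefficients $b_t\in[0,1/\delta]$ in (2) as free parameters. Our bounds will hold for all parameter values at once, so they also cover data-dependent choices.

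For an $n\times N$ matrix $A'$, let $H$ be the symmetric matrix on $N+n$ vertices with off-diagonal blocks $A'$ and $A'^*$. Put $v^{2t}=x^t-x_0$ and $v^{2t+1}=z^t$, each extended by zero to the other side, and $v^{-1}=0$. AMP on the data $(A',A'x_0)$ becomes
$$v^{l+1}=\Phi_l(Hv^l,v^{l-1}).$$
The map $\Phi_l$ acts coordinatewise. Uniformly in the parameters, it is $C$-Lipschitz and bounded by $C$ at the origin. Below, $\lesssim$ hides a power of $\log N$.

**Lemma 8.** *Suppose $A'$ has deterministic moduli, independent uniform signs, and rows and columns of norm at most $\Lambda\in[1,N]$. With probability $1-O(N^{-2})$, the following hold for all parameters, all $l\le2T$ and all distinct vertices $a,i$:*
$$\|H\|\lesssim\Lambda,\qquad \|v^l\|_\infty\lesssim\Lambda^l,\tag{14}$$
$$\big|(Hv^l)_a-H_{ai}v^l_i\big|\lesssim\Big[1+\Big(\sum_{j\ne i}H_{aj}^2\Big)^{1/2}\Big]\Lambda^l.\tag{15}$$

*Proof.* The bound on $\|H\|$ is (Q4). For a set $J$ of vertices, let $v^{l,J}$ be the iterate obtained after zeroing the rows and columns of $H$ indexed by $J$. Put $\varrho_{a,J}^2=\sum_{j\notin J}H_{aj}^2$.

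If $a\in J$, the signs in row $a$ are independent of $v^{l,J}$. Hoeffding's inequality gives
$$\Big|\sum_{j\notin J}H_{aj}v_j^{l,J}\Big|\le1+(\log N)\,\varrho_{a,J}\|v^{l,J}\|_\infty,\tag{16}$$
except with probability smaller than any power of $N$.

We may require (16) for all $|J|\le2T+2$, all $a\in J$, all $l\le2T$ and all parameters. Indeed, the iterates and the arguments of $\eta$ are bounded by $N^C$, so all thresholds above $N^C$ act alike. The iterates are also $N^C$-Lipschitz in the parameters. A grid of polynomial size therefore suffices, with the additive 1 absorbing the rounding.

Let $J\subset J'$, and let $d^l$ be the restriction of $v^{l,J}-v^{l,J'}$ to the complement of $J'$. Then
$$\|d^{l+1}\|_2\le C\Big(\|H\|\,\|d^l\|_2+\|d^{l-1}\|_2+\Lambda\sum_{a\in J'\setminus J}|v_a^{l,J}|\Big).$$
If $\|v^{r,J}\|_\infty\lesssim\Lambda^r$ for all $r<l$, this gives $\|d^l\|_2\lesssim\Lambda^l$. If also $\|v^{l,J'}\|_\infty\lesssim\Lambda^l$, then (16) and Cauchy–Schwarz give, for $a\in J'\setminus J$,
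$$\Big|\sum_{j\notin J'}H_{aj}v_j^{l,J}\Big|\lesssim(1+\varrho_{a,J'})\Lambda^l.\tag{17}$$

We now prove $\|v^{l,J}\|_\infty\lesssim\Lambda^l$ for $l\le 2T$ and $|J|+l\le2T+2$, by induction on $l$. The case $l=0$ holds because $x_0$ is bounded. For the induction step, apply (17) with $J'=J\cup\{a\}$ to each $a\notin J$. At vertices in $J$ the matrix product is zero. This proves (14). Taking $J=\emptyset$ and $J'=\{a,i\}$ in (17) proves (15). ∎

### H. Proof of Theorem 2

Put $\bar\alpha=\min(\alpha,4)$ and $\mu=2/\bar\alpha-1/2\ge0$. The hypotheses of (a) and (b) are then $4T\mu<1$ and $4T\mu>1$. Write $Y\prec Y'$ if, for each $\omega>0$, w.h.p. $Y\le N^\omega Y'$.

*Adding the large entries one scale at a time.* Let $m_0=1/\log N$ and $m_j=2^j$ for $j\ge1$. Let $A^j$ be $A$ with all entries of modulus above $m_j$ set to zero. Let $n_j$ be the number of nonzero entries of $A^j-A^{j-1}$.

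Markov's inequality gives $\mathbb P(|\xi|>u)\le u^{-\bar\alpha+o(1)}$. Hence $\max|A_{ai}|\prec N^\mu$, and only $O(\log N)$ levels are nonempty. Simultaneously for those levels,
$$n_j\prec(N^\mu/2^j)^{\bar\alpha}.$$
Condition on the moduli. By (6), Lemma 8 applies to each $A^j$ with $\Lambda\lesssim2^j$.

Let $v^l$ and $\bar v^l$ be the runs on $A^j$ and $A^{j-1}$ with the same parameters, and let $H^j,H^{j-1}$ be the corresponding symmetric matrices. Then
$$H^jv^l-H^{j-1}\bar v^l=H^j(v^l-\bar v^l)+(H^j-H^{j-1})\bar v^l.$$
The last term involves at most $n_j$ coordinates of $\bar v^l$. By (14), its norm is $\lesssim2^{j(l+1)}\sqrt{n_j}$. Induction on $l$ gives, for $l\le2T$,
$$\|v^l-\bar v^l\|_2\lesssim2^{jl}\sqrt{n_j}\prec N^{2T\mu}.$$
The last step uses $2T\ge\bar\alpha/2$ and $2^j\prec N^\mu$. Summing over the levels, we obtain
$$\sup_{\text{parameters}}\|v^l(A)-v^l(A^0)\|_2\prec N^{2T\mu}\qquad(l\le2T).\tag{18}$$
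The same induction gives this bound for the unthresholded vectors $g^t$ with $t<T$.

*Part (a).* Here the bound in (18) is $o_P(\sqrt N)$. The matrix $A^0$ is light and has norm $O_P(1)$, so Proposition 5(ii) applies to it. Since (18) is uniform in the parameters, the induction on empirical coefficients at the end of Appendix C carries over to $A$ through iteration $T$.

*Part (b), upper bound.* By (14), $\|v^{2T}(A^0)\|_2\lesssim\sqrt N$. Since $2T\mu>1/2$, (18) gives $\|x^T-x_0\|_2\prec N^{2T\mu}$.

*Part (b), lower bound.* By the definition of $\alpha$, there is a sequence $u\to\infty$ with $\mathbb P(|\xi|>u)=u^{-\alpha+o(1)}$. Take
$$N=\big\lceil(\log u)\,\mathbb P(|\xi|>u)^{-1/2}\big\rceil.$$
Then $N^2\,\mathbb P(|\xi|>u)\to\infty$ and $u/\sqrt n=N^{\mu+o(1)}$. If the tail estimate holds for all $u$, these two relations can be arranged along all $N$.

Choose $c_0>0$ such that a positive fraction of the coordinates have $|x_{0,i}|\ge c_0$. W.h.p. one of the corresponding columns contains an entry with $|\xi_{ai}|>u$. Take the first such entry in a fixed order, and put $M=|A_{ai}|\ge N^{\mu-o(1)}$.

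Given its position, every other entry is either unconditioned or conditioned to be small. So the rest of row $a$ and the rest of column $i$ have norms $O_P(1)$.

Apply Lemma 8 to $A$, with $\Lambda\prec N^\mu$. For each of the three choices of $\hat\sigma_t$, (14) gives $\lambda\hat\sigma_t\lesssim\Lambda^{2t+1}$. Writing $w^t=x^t-x_0$, we obtain from (2) and (15) that
$$|z_a^t|\ge M|w_i^t|-E_{2t},\qquad |w_i^{t+1}|\ge M|z_a^t|-E_{2t+1},$$
where $E_l\prec N^{l\mu}$. Since $\mu>0$, we have $E_l=o_P(M^{l+1})$. Starting from $|w_i^0|\ge c_0$, it follows that w.h.p.
$$|w_i^T|\ge\tfrac12c_0M^{2T}.$$

Together with the upper bound, this gives
$$N^{-1}\|x^T-x_0\|_2^2=N^{4T\mu-1+o_P(1)},$$
and $4T\mu-1=8T/\alpha-2T-1$. The last assertion of the theorem follows because $8T/(2T+1)$ increases to 4. ∎
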